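# Pricing against Many Budget and ROI Constrained Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who posts prices to one value-maximizing buyer with budget and return-on-investment (ROI) constraints faces a bell-shaped revenue function. Golrezaei et al. (2021) use this shape to find the best price by binary search. We determine what remains achievable when one price in $[0,1]$ must serve $k$ such buyers, one of whom arrives at random in each of $T$ periods and best responds. Two buyers already produce arbitrarily many revenue peaks. If sales are anonymous, they also force regret $\Omega(T^{2/3})$, the rate for unstructured demand. If the seller learns who made each purchase, we show that the minimax regret is $\tilde\Theta(T^{3/5}+(kT)^{1/3})$ for all $2\le k\le T$, with no shape assumption on the valuation distributions. Up to logarithmic factors, pricing against $T^{4/5}$ buyers is thus no harder than pricing against two. The upper bound extends, with an additive term, to learning buyers whose acceptance probabilities are within known errors of a best response in every period.

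*Key words:* posted prices, return-on-investment, budget constraints, regular demand, minimax regret

## 1. Introduction

Golrezaei et al. (2021) study a seller who repeatedly posts prices to one advertiser with a private budget, target ROI and valuation distribution. They show that revenue first rises, then may stay flat, and then falls as the price increases. Their seller therefore explores only $O(\log M)$ of $M$ candidate prices. Against a best-responding buyer, her regret is $O(T^{1/2+\epsilon}\log M)$ once $T$ is large enough for the instance (Golrezaei et al. 2023).

Having one buyer per impression is natural when ads are finely targeted. A single floor price, however, usually covers many impressions, and different impressions interest different advertisers. The seller fixes the floor in advance and sees afterwards who paid it. This raises the following question.

*How far does the guarantee for one budget and ROI constrained buyer extend when a common price is posted to $k$ of them?*

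We answer this question up to logarithmic factors, for value-maximizing buyers who arrive independently at random and best respond, and for prices in $[0,1]$. The minimax regret is as follows.

| Number of buyers | Seller sees who purchased | Sales are anonymous |
|---|---|---|
| $2\le k\le T^{4/5}$ | $\tilde\Theta(T^{3/5})$ | $\tilde\Theta(T^{2/3})$ |
| $T^{4/5}\le k\le T$ | $\tilde\Theta((kT)^{1/3})$ | $\tilde\Theta(T^{2/3})$ |

**Limits of the single-buyer guarantee.** The bell shape fails with two buyers, and no other algorithm can restore the single-buyer rate. We construct two-buyer markets with $O(T^{1/5})$ candidate prices that force regret $\Omega(T^{3/5})$. A second construction hides the best price in a large population and forces regret $\Omega((kT/\log T)^{1/3})$. It exploits the seller's inability to aim a price at a particular buyer. These are worst-case bounds, and the hard instances depend on $T$.

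**Pricing by pooling buyers.** A different property does survive aggregation in a useful form. Each constrained buyer's demand is *regular* in Myerson's sense, whatever her valuation distribution. Paes Leme et al. (2023b) learn one regular distribution to accuracy $\epsilon$ with $\tilde O(\epsilon^{-5/2})$ posted prices. Learning each buyer separately would lose a polynomial factor in $k$, and when $k=T^{4/5}$ an average buyer appears only $T^{1/5}$ times.

Our algorithm learns very little about each buyer: it finds price intervals on which her demand is known within a constant factor. It then pools buyers who share an interval and estimates only their total demand, which is nearly concave after a known correction. To our knowledge, the best earlier guarantee for this problem is the generic $\tilde O(T^{2/3})$ bound of Kleinberg and Leighton (2003). Since the algorithm uses only regularity, it also applies to populations of quasi-linear buyers with regular valuations.

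Appendix A discusses related work and the earlier ideas used in the proofs.

## 2. Preliminaries

**Notation.** Write $[k]=\{1,\dots,k\}$ and $(x)_+=\max\{x,0\}$. Throughout, $T\ge3$ and $k\le T$. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log T$, and nothing else.

**Model.** Buyer $i\in[k]$ has an arrival probability $w_i\ge0$, where $\sum_iw_i=1$. She also has a valuation distribution on $(0,1]$, a target ROI $\gamma_i>0$, and a budget rate $\rho_i>0$ per impression offered to her.

In period $t\in[T]$ the seller posts a price $d_t$ from a nonempty closed set $\mathcal D\subseteq[0,1]$. A buyer $i_t$ is then drawn from $w$, independently of the past. She observes $d_t$ and a fresh valuation, and makes a decision $z_t\in\{0,1\}$. The seller knows $T$, $k$ and $\mathcal D$, but none of the buyers' parameters.

**Buyer's response.** As in Section 6 of Golrezaei et al. (2021), buyers maximize value. A best response of buyer $i$ to price $d$ is an acceptance rule $x(\cdot)\in[0,1]$ that solves
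$$\max\ \mathbb E[v\,x(v)]\quad\text{s.t.}\quad \mathbb E[(v-\gamma_id)\,x(v)]\ge0,\qquad d\,\mathbb E[x(v)]\le\rho_i. \tag{1}$$
Her *demand* $q_i(d)$ is the value of $\mathbb E[x(v)]$ at an optimum. Define
$$f_i=w_iq_i,\qquad Q=\sum_{i\in[k]}f_i,\qquad \pi(d)=d\,Q(d).$$

Our lower bounds use exact best responses. Our upper bound allows errors of the following kind.

**Definition 1 (Accurate buyers).** Let $e_1\ge e_2\ge\dots\ge0$ be numbers known to the seller. The buyers are *$(e_t)$-accurate* if, conditionally on the past, on $d_t$ and on $i_t=i$, the probability that $z_t=1$ is within $e_t$ of $q_i(d_t)$.

This is a per-period condition. Unlike the episodic adaptivity condition of Golrezaei et al. (2021), it allows no extra adjustment time after a price change.

**Seller's feedback and regret.** With *identified sales*, the seller observes $z_t$, and also $i_t$ whenever $z_t=1$. With *anonymous sales*, she observes only $z_t$. Her policy may be randomized, and its regret is
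$$\mathrm{Reg}=T\sup_{d\in\mathcal D}\pi(d)-\sum_{t\in[T]}\mathbb E[d_tz_t].$$

## 3. Regular Demand and Failure of the Bell Shape

Call a function $f:[0,1]\to[0,\infty)$ *regular* if it is nonincreasing and $1/f$ is convex on $\{f>0\}$. When $f(d)=\mathbb P(v\ge d)$, this is Myerson's regularity condition on $v$.

Fix one buyer, and let $V(q)$ be the largest value of $\mathbb E[v\,x(v)]$ over rules with $\mathbb E[x(v)]=q$.

**Theorem 1 (Constrained demand is regular).**

1. The buyer's demand is $q(d)=\max\{q\in[0,1]:dq\le\min\{\rho,V(q)/\gamma\}\}$, and it is regular.
2. Every continuous, concave, strictly increasing $V$ on $[0,1]$ with $V(0)=0$ and slopes at most $1$ arises from a valuation distribution on $(0,1]$. The distribution has finite support if $V$ is piecewise linear.

The proof is in Appendix B. With one buyer, revenue equals $d$ up to its peak and is nonincreasing afterwards. The next example shows how completely a second buyer changes this picture.

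**Example 1.** Take two equally likely buyers with $\gamma_i=\rho_i=1$. Buyer 2 always has valuation $1$, so she accepts every price. For buyer 1, let $V=V_0$ be the linear interpolation of $\Psi(q)=q/(1+q)$ at $0,1/N,\dots,1$.

Since $V_0\le\Psi$, we have $d(1+q_1(d))\le1$, so $\pi(d)\le1/2$. Equality holds exactly at the prices $N/(N+j)$, for $j=0,\dots,N$. Revenue therefore has $N+1$ isolated global maxima.

## 4. Lower Bounds on Seller Regret

**Theorem 2 (Identified sales).** Let $\mathcal D=[0,1]$ and $2\le k\le T$. For every seller policy there is a market with at most $k$ best-responding buyers, all with finitely supported valuations, in which
$$\mathrm{Reg}\ \ge\ c\left(T^{3/5}+(kT/\ln T)^{1/3}\right).$$
Here $c>0$ is an absolute constant. The bound holds even if $i_t$ is revealed at the end of every period.

The proof is in Appendix C.1. For the first term we insert one slightly higher peak into Example 1. This part of the proof uses only two buyers and $O(T^{1/5})$ prices. Hence, for $\epsilon<1/10$, no bound of the form $O(T^{1/2+\epsilon}\,\mathrm{polylog}\,M)$ holds uniformly over two-buyer markets with $M$ prices.

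For the second term, every buyer has a deterministic valuation. A buyer carries substantial information about a narrow peak only after she has been offered two prices close to it. In a large population this is rare.

**Theorem 3 (Anonymous sales).** Let $\mathcal D=[0,1]$. For every seller policy that observes only $z_t$, there is a market with two best-responding buyers with finitely supported valuations in which $\mathrm{Reg}\ge cT^{2/3}$, for an absolute constant $c>0$.

The proof, in Appendix C.2, adapts an idea of Paes Leme et al. (2023b) and Chen et al. (2025) to constrained buyers. One total demand curve can be divided between two buyers at any price, and a narrow peak can be hidden at the point of division.

## 5. A Pooled Pricing Algorithm

This section assumes identified sales. We make no attempt to optimize constants.

Let $H=\lceil\log_2T\rceil$ and $L=8\ln T$. A *cell* is an interval $[j2^{-p},(j+1)2^{-p})$ with integers $j\ge0$ and $0\le p\le H$. The grid $G$ consists of the least price of $\mathcal D$ in each cell of length $2^{-H}$ that meets $\mathcal D$. Since $Q$ is nonincreasing, $\pi(x)\ge\pi(d)-(d-x)$ for $x\le d$. Restricting prices to $G$ therefore adds at most $1$ to the regret.

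### 5.1. Estimating Total Demand

The estimator has an accuracy parameter $\delta\in(0,1)$ and uses two subroutines. Put $\zeta=403\delta$ and $\kappa=2^{30}$.

**Measuring a group.** $\mathrm{Measure}(x,\mathcal S)$ estimates $\sum_{i\in\mathcal S}f_i(x)$. It posts $x$ for $\lceil L/\delta\rceil$ periods and records the fraction $\hat p$ of them in which a member of $\mathcal S$ purchases. It then posts $x$ for $\lceil L(2\hat p+4\delta)/\delta^2\rceil$ further periods and returns the corresponding fraction. Groups with small demand are thus cheap to measure.

**Fitting a concave curve.** $\mathrm{Fit}(S)$ takes noisy *readings* of a curve on a finite set $S$ of prices. If $|S|=1$, it returns one reading. Otherwise let $l=\min S$ and $r=\max S$. Let $m^-$ be the largest point of $S$ that is at most $(l+r)/2$, and let $m^+$ be the next point of $S$.

The subroutine takes readings at these points and draws the line through the readings at $l$ and $r$. If neither reading at $m^\pm$ exceeds the line by more than $3\zeta$, it returns the line on $S$. Otherwise it *splits*, and recurses on $S\cap[l,m^-]$ and $S\cap[m^+,r]$.

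**Algorithm 1 (Pooled Estimation).** *Input:* $B\subseteq G$ and $\delta$.

1. **Survey.** Post each price in $B$ for $n=\lceil\sqrt{k/\delta}\,\rceil$ periods.
2. **Certify.** For each buyer $i$ and each $u\in\{1,\frac12,\dots,2^{-2H}\}$, let $s=\lceil32L/(nu)\rceil$. Call a block of $s$ consecutive prices of $B$ *typical* if buyer $i$ made between $nsu/8$ and $3nsu$ purchases at these prices during the survey. Let $I_{i,u}=[a,c]$, where $a$ is the smallest right endpoint and $c$ the largest left endpoint of a typical block. The interval is empty if no block is typical or if $a>c$.
3. **Pool.** A cell $J=[y,y+\ell)$ is *good* for $i$ if $[y,y+2\ell]\subseteq I_{i,u}$ for some $u$. Fix one such $u$ and call it $u_{i,J}$. Let $\mathcal S_J$ contain the buyers for whom $J$ is a good cell that is maximal under inclusion. Set
$$u_J=\sum_{i\in\mathcal S_J}u_{i,J},\qquad P_J(x)=\kappa u_J\,(x-y)^2/\ell^2.$$
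4. **Fit.** For each cell $J$ that meets $B$ and has $\mathcal S_J\ne\emptyset$, run $\mathrm{Fit}(B\cap J)$ with readings $\mathrm{Measure}(x,\mathcal S_J)-P_J(x)$. Let $\hat F_J$ be the result plus $P_J$. For all other cells let $\hat F_J=0$.
5. **Complete.** For $x\in B$, let $\mathcal L_x$ contain the buyers who have no good cell containing $x$. Return
$$\hat Q(x)=\sum_{J\ni x}\hat F_J(x)+\mathrm{Measure}(x,\mathcal L_x).$$

**Proposition 1 (Cost and accuracy of pooling).** Suppose the buyers are $(e_t)$-accurate. Suppose a policy calls Algorithm 1 only with $|B|\le1/\delta$, and only at times when $e_t\le\delta$. With probability at least $1-1/T$, every call uses
$$\tilde O\big(\delta^{-5/2}+\sqrt k\,\delta^{-3/2}\big)$$
periods, and every completed call satisfies $|\hat Q-Q|\le5000H\delta$ on $B$.

The proof is in Appendix D.1. The first term is free of $k$ for the following reason. The main cost of fitting a group of total weight $w$ is about $w^{3/2}\delta^{-5/2}$, and each buyer belongs to only $O(\log^2T)$ groups. The number of buyers enters only through the survey and the leftover sets $\mathcal L_x$.

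### 5.2. The Pricing Algorithm and Its Regret

Algorithm 1 posts only prices in $B$. It can therefore be run on the prices that are still candidates for optimality.

**Algorithm 2 (Pooled Elimination).** Start with $A=G$. In phase $m=1,2,\dots$, put $\epsilon=2^{-m}$, $\epsilon_0=\epsilon/6$ and $\delta=\epsilon_0/(5000H)$, and perform the following steps. Stop when the horizon ends.

1. **Wait.** Post any price in $A$ as long as $e_t>\delta$.
2. **Refine.** Set $B=\{\min A,\max A\}$. A *gap* is a pair $x<x'$ of consecutive points of $B$. It is *open* if some point of $A$ lies strictly between them and it has not been closed. Repeat the following until a round adds no price.
   - Run Algorithm 1 on $(B,\delta)$.
   - Close every open gap with $\hat Q(x)-\hat Q(x')\le3\epsilon_0$.
   - For every remaining open gap, add to $B$ a median of the points of $A$ inside it.
3. **Eliminate.** Give each $x\in A$ the latest estimate $\hat Q$ of the largest point of $B$ not exceeding $x$. Keep $x$ in $A$ only if $x\hat Q(x)\ge\max_{x'\in A}x'\hat Q(x')-2\epsilon$.

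**Theorem 4 (Regret of Pooled Elimination).** Suppose sales are identified and the $k\le T$ buyers are $(e_t)$-accurate. For every nonempty closed $\mathcal D\subseteq[0,1]$, Algorithm 2 satisfies
$$\mathrm{Reg}\ \le\ \tilde O\big(T^{3/5}+(kT)^{1/3}\big)+O(\log T)\sum_{t\in[T]}e_t .$$
The same bound holds for arbitrary regular demands $q_i:[0,1]\to[0,1]$.

The proof is in Appendix D.2. The bound does not depend on revenue gaps, the number of prices, the valuation supports or the smallest arrival probability. Buyers with $e_t=O(t^{-2/5})$ do not change its order.

Combining Theorems 2–4 with the $\tilde O(T^{2/3})$ bound of Kleinberg and Leighton (2003) for arbitrary demand gives the table in Section 1.

**Corollary 1 (Minimax regret).** Let $\mathcal D=[0,1]$ and $2\le k\le T$. Over markets with at most $k$ best-responding buyers, the minimax regret is $\tilde\Theta(T^{3/5}+(kT)^{1/3})$ with identified sales and $\tilde\Theta(T^{2/3})$ with anonymous sales.

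# Appendices

Appendix A covers related work. Appendices B, C and D prove the results of Sections 3, 4 and 5. Appendix E states two standard lemmas.

## A. Extended Literature Review

**Pricing against constrained buyers.** Problem (1), its threshold solution and the bell shape come from Golrezaei et al. (2021, 2023). Jiang and Skoulakis (2026) study the approximation guarantee of an anonymous price for value maximizers and utility maximizers. Our question is how quickly a common price can be learned.

**Learning regular demand.** Singla and Wang (2024) obtain $\tilde O(\sqrt T)$ regret for one regular buyer. Paes Leme et al. (2023a,b) show that learning one regular distribution in Lévy distance takes $\tilde\Theta(\epsilon^{-5/2})$ pricing queries. Their lower bound uses perturbations of height $\epsilon$ and width $\sqrt\epsilon$, and their upper bound divides the distribution into dyadic demand levels. We use both ideas, and our exponent $3/5$ is the regret counterpart of their exponent $5/2$.

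Paes Leme et al. (2023b) also show that an unlabeled mixture of two regular distributions requires $\Omega(\epsilon^{-3})$ queries. Chen et al. (2025) prove $\Omega(T^{2/3})$ regret for a uniform price offered simultaneously to two regular buyers. Theorem 3 is the analogue of these results for constrained buyers. Our main contribution is the tight dependence on $k$ with identified sales, which comes from the pooling argument and the second term of Theorem 2.

**Finitely many types.** Cesa-Bianchi et al. (2019) obtain regret of order $\sqrt{KT}$, up to logarithms, for $K$ unknown deterministic valuations. Lykouris et al. (2025) study a contextual version. A single constrained buyer already has a demand curve with a continuum of values, so these bounds do not apply here.

**Other techniques.** Brüstle et al. (2026) find a $\tilde\Theta(T^{3/5})$ rate for a different problem, bilateral trade with regular distributions. They also combine elimination with an estimator that queries only near-optimal prices. Phased elimination is standard (Even-Dar et al. 2006). The subroutine Fit is a noisy, discrete relative of the sandwich algorithm for convex functions (Rote 1992). The maximal good cells form a one-sided Whitney decomposition.

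## B. Proofs for Section 3

### B.1. Proof of Theorem 1

Among rules that accept with probability $q$, value is maximized by accepting the top $q$ quantile. So $V(q)$ is the integral over $[0,q]$ of the nonincreasing quantile function. It is continuous, concave and strictly increasing.

Put $R=\min\{\rho,V/\gamma\}$, which is concave. Some feasible rule in (1) accepts with probability $q$ if and only if $dq\le R(q)$. Since $V$ is strictly increasing, an optimum uses the largest such $q$. This gives the formula and shows that $q(d)$ is nonincreasing.

Suppose $q_j=q(d_j)>0$ for $j=1,2$, and let $\lambda_1,\lambda_2\ge0$ sum to $1$. Put $d=\sum_j\lambda_jd_j$ and $y=\sum_j\lambda_j/q_j\ge1$. The weights $\lambda_j/(yq_j)$ sum to $1$ and average the $q_j$ to $1/y$. Hence
$$R(1/y)\ge\sum_j\frac{\lambda_j}{yq_j}R(q_j)\ge\sum_j\frac{\lambda_jd_j}{y}=\frac dy .$$
Thus $1/q(d)\le y$, which is the required convexity.

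For part 2, take $v=V'(U)$ with $U$ uniform on $(0,1)$. ∎

## C. Proofs for Section 4

### C.1. Proof of Theorem 2

It suffices to prove each of the two terms separately.

#### The term $T^{3/5}$

Use Example 1 with $N=8\lceil T^{1/5}\rceil$, and put $h=1/N$. On $[0,1]$ we have $1/4\le-\Psi''\le2$.

Consider the $N/2$ indices $j$ with $[jh,(j+1)h]\subseteq[1/4,3/4]$. Obtain $V_j$ from $V_0$ by adding a knot at $m_j=(j+\frac12)h$ with value $\Psi(m_j)+h^2/16$.

By the remainder formula for linear interpolation, each neighboring segment of $V_0$, extended to $m_j$, exceeds $\Psi(m_j)$ by at least
$$\tfrac18\cdot\tfrac{3h}2\cdot\tfrac h2>\tfrac{h^2}{16}.$$
So $V_j$ is concave with slopes in $(0,1]$, and it defines a buyer by Theorem 1. The same formula gives $0\le V_j-V_0\le h^2/4+h^2/16\le h^2/2$.

Market $j$ uses $V_j$ for buyer 1. Let $q^0$ and $q^j$ be her demands under $V_0$ and $V_j$, and define the disjoint price intervals
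$$\mathcal P_j=\Big(\tfrac1{1+(j+1)h},\ \tfrac1{1+jh}\Big).$$
Both $V_0(q)/q$ and $V_j(q)/q$ decrease strictly on $[h,1]$, and they agree outside $(jh,(j+1)h)$. Hence $q^j=q^0$ outside $\mathcal P_j$, where revenue is at most $1/2$. At the price $V_j(m_j)/m_j$, revenue in market $j$ is
$$\frac{V_j(m_j)(1+m_j)}{2m_j}\ge\frac12+\frac{h^2}{16}.$$

For $d\in\mathcal P_j$, both demands lie in $[jh,(j+1)h]$ and satisfy the ROI constraint with equality. The slope of $V_0$ there is $s=1/((1+jh)(1+(j+1)h))$, so $d-s\ge\frac47\cdot\frac15>\frac1{10}$. Moreover,
$$(d-s)(q^j-q^0)=V_j(q^j)-V_0(q^j)\le h^2/2 .$$
Thus $0\le q^j-q^0\le5h^2$.

Recall that $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. One observation $(i_t,z_t)$ at a price in $\mathcal P_j$ therefore has divergence at most $\frac12\cdot25h^4\cdot\frac{16}3\le67h^4$. Since $67h^4T/(N/2)\le1/8$, Lemma 3 gives regret at least $h^2T/32\ge T^{3/5}/8192$.

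The argument is unchanged if $\mathcal D$ consists only of the $N/2$ prices $V_j(m_j)/m_j$.

#### The term $(kT/\ln T)^{1/3}$

If $k<2^{26}T^{4/5}\ln T$, this term is $O(T^{3/5})$ and we are done. Otherwise set
$$M=64\big\lceil(T^2\ln T/k)^{1/3}\big\rceil .$$
Then $64\le M\le128T^{2/5}$. It follows that $\ln M\le5\ln T$ and $\sqrt k\ge64M$.

**Step 1. Random markets.** There are $k$ equally likely buyers with $\gamma_i=\rho_i=1$. Buyer $i$ has a type $\theta_i\in[M]$ and the deterministic valuation $x_{\theta_i}$, where
$$x_\theta=\min\Big\{1,\frac M{2(M-\theta+1)}\Big\}.$$
Define the *cut* of a price $d$ by $c(d)=\min\{\theta:x_\theta\ge d\}$, and write $c_t=c(d_t)$. Buyer $i$ accepts $d$ exactly when $\theta_i\ge c(d)$.

Under $\mathbb P_0$ the types are independent and uniform. For $M/4<j\le M/2$, the law $\mathbb P_j$ moves probability $1/(2M)$ from type $j-1$ to type $j$, keeping the types independent.

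Let $\bar\pi_j$ be the revenue function averaged over types under $\mathbb P_j$. Then $\bar\pi_j(d)\le1/2$ if $c(d)\ne j$, while
$$\max_d\bar\pi_j(d)=\bar\pi_j(x_j)\ge\frac12+\frac1{4M}. \tag{2}$$

**Step 2. A neglected cut.** Put $a_j(c)=1/|c-j|$ for $c\ne j$, and $a_j(j)=0$. Let $\sigma_j$ be the largest $t\in\{0,\dots,T\}$ such that
$$\sum_{s\le t}\mathbb 1\{c_s=j\}\le\bar X:=\frac{32T}M,\qquad \sum_{s\le t}a_j(c_s)\le\bar Y:=\frac{128T\ln M}M .$$
For every $c$ we have $\sum_ja_j(c)\le4\ln M$. So on every path, each of the two conditions fails at $t=T$ for at most $M/32$ indices. There are $M/4$ indices in total. We can therefore fix $j$ with $\mathbb P_0(\sigma_j=T)\ge3/4$.

Write $\sigma=\sigma_j$. The event $\{t\le\sigma\}$ is determined before the arrival in period $t$.

**Step 3. Information up to time $\sigma$.** Let $\mathcal H$ consist of the seller's random seed and $(i_t,z_t)_{t\le\sigma}$. Let $I_i$ be the interval of types of buyer $i$ that are consistent with $\mathcal H$.

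Under $\mathbb P_0$, given $\mathcal H$, the type $\theta_i$ is uniform on $I_i$. The likelihood ratio of $\mathcal H$ under $\mathbb P_j$ relative to $\mathbb P_0$ is $\prod_ir_i$, where
$$r_i=1+\frac{\mathbb 1\{j\in I_i\}-\mathbb 1\{j-1\in I_i\}}{2|I_i|},\qquad \mathbb E_0[r_i]=1 .$$

Let $E_i$ be the event that $I_i$ contains exactly one of $j-1$ and $j$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the divergence between the two laws of $\mathcal H$ satisfies
$$\mathrm{KL}\le\frac14\sum_i\mathbb E_0\Big[\frac{\mathbb 1_{E_i}}{|I_i|^2}\Big]=\frac14\sum_i\mathbb E_0\Big[\mathbb 1\{\theta_i\in\{j-1,j\}\}\frac{\mathbb 1_{E_i}}{|I_i|}\Big]. \tag{3}$$

Define
$$X_i=\sum_{t\le\sigma}\mathbb 1\{i_t=i,\ c_t=j\},\qquad Y_i=\sum_{t\le\sigma}\mathbb 1\{i_t=i\}\,a_j(c_t).$$
On $E_i$, buyer $i$ has been offered cut $j$, so $X_i\ge1$. The other end of $I_i$ is either an end of $[M]$, in which case $|I_i|\ge M/4$, or is set by a cut $c\ne j$ offered to her, in which case $|I_i|=|c-j|$. Hence
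$$\mathbb 1_{E_i}/|I_i|\le X_i\,(4/M+Y_i).$$

Condition on all the types. Each arrival is still uniform given the past, so $\mathbb E_0[X_i\mid\theta]\le\bar X/k$ and $\mathbb E_0[Y_i\mid\theta]\le\bar Y/k$. Given the history through any period, the expected sums of the later terms obey the same bounds.

The product $X_iY_i$ has no diagonal terms, because $a_j(j)=0$. Conditioning on the earlier period in each remaining pair gives $\mathbb E_0[X_iY_i\mid\theta]\le2\bar X\bar Y/k^2$. Substituting into (3) and using $k\le T$,
$$\mathrm{KL}\le\frac k4\cdot\frac2M\Big(\frac{4\bar X}{Mk}+\frac{2\bar X\bar Y}{k^2}\Big)\le\frac{4160\,T^2\ln M}{kM^3}\le\frac{4160\cdot5}{64^3}<\frac18 .$$
By Pinsker's inequality, $\mathbb P_j(\sigma=T)\ge1/2$.

**Step 4. Regret.** When $\sigma=T$, at most $\bar X\le T/2$ periods use cut $j$. By (2),
$$\mathbb E_j\sum_t\big(\bar\pi_j(x_j)-\bar\pi_j(d_t)\big)\ge\frac T{16M}.$$

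Let $\pi_\theta$ be the revenue function of the realized market. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\mathbb P_j(\sup_d|\pi_\theta-\bar\pi_j|>u)\le2e^{-2ku^2}$. The expectation of this supremum is therefore at most $2/\sqrt k$.

Since $\mathbb E_j[\pi_\theta(x_j)]=\bar\pi_j(x_j)$, the regret averaged over markets is at least
$$\frac T{16M}-\frac{2T}{\sqrt k}\ge\frac T{32M}\ge\frac1{4096}\Big(\frac{kT}{\ln T}\Big)^{1/3}.$$
Some realized market has at least this regret. ∎

### C.2. Proof of Theorem 3

Let $N=4\lceil T^{1/3}\rceil$ and $h=1/(4N)$. For $j=0,\dots,N-1$, put $\omega=\frac12+jh$ and $x=1/(2\omega)$. Market $j$ is built as follows.

Buyer 2 has weight $\omega$, valuation $1$, target ROI $1$ and budget rate $x$. Thus $f_2(d)=\min\{\omega,1/(2d)\}$.

Buyer 1 has weight $1-\omega$, parameters $\gamma_1=\rho_1=1$, and $V(q)=S((1-\omega)q)/(1-\omega)$ for a concave function $S$. Thus
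$$f_1(d)=\max\{s\in[0,1-\omega]:ds\le S(s)\}.$$
The choice $S_0(s)=s/(2(s+\omega))$ gives total demand $Q_0(d)=\min\{1,1/(2d)\}$, which does not depend on $j$. In market $j$, let $S=S_0$ on $[h,1-\omega]$. On $[0,h]$, let $S$ be the minimum of the tangents to $S_0$ at $0$ and at $h$. This function is concave with slopes in $(0,x]$, so Theorem 1 applies.

Total demand equals $Q_0$ outside the interval $\mathcal P_j=(1/(2(\omega+h)),\,x]$, and revenue there is at most $1/2$. These intervals are disjoint. Inside $\mathcal P_j$, both demands lie in $[\omega,\omega+h]\subseteq[1/2,3/4]$. One observation therefore has divergence at most $16h^2/3=1/(3N^2)$.

The tangent at $0$ has slope $x$, and the two tangents meet at $s_1=\omega h/(h+2\omega)\ge h/3$. Hence
$$\pi(x)=x(\omega+s_1)\ge\tfrac12+\tfrac h6 .$$
Since $T/(3N^3)\le1/8$, Lemma 3 gives regret at least $hT/12\ge T^{2/3}/384$.

To obtain finite support, replace $S$ on $[h,1-\omega]$ by the minimum of the tangents to $S_0$ along a mesh of width $\eta$ that includes both endpoints. The function $S(s)/s$ remains nonincreasing and is unchanged at mesh points, so demand changes by at most $\eta$ at every price. By coupling the observations, regret changes by $O(T^2\eta)$. Take $\eta$ small enough. ∎

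## D. Proofs for Section 5

### D.1. Proof of Proposition 1

Regularity is not preserved under sums. The following lemma converts it into a property that is.

**Lemma 1.** Let $f$ be regular, with $u/64\le f\le7u$ on $[y,y+2\ell]$ for some $u>0$. On $[y,y+\ell]$, the function $f(x)-\kappa u(x-y)^2/\ell^2$ is concave, nonincreasing and $(3\kappa u/\ell)$-Lipschitz.

*Proof.* Take $a<b$ in $[y,y+\ell]$. By convexity, the slope of $1/f$ between $a$ and $b$ is at most its slope between $b$ and $y+2\ell$, which is at most $64/(u\ell)$. Multiplying by $f(a)f(b)\le49u^2$ gives
$$0\le f(a)-f(b)\le2^{12}u(b-a)/\ell .$$
This proves monotonicity and the Lipschitz bound.

For $x=\lambda a+(1-\lambda)b$, convexity of $1/f$ also gives
$$f(x)\ge\frac{f(a)f(b)}{\lambda f(b)+(1-\lambda)f(a)}=\lambda f(a)+(1-\lambda)f(b)-\frac{\lambda(1-\lambda)(f(a)-f(b))^2}{\lambda f(b)+(1-\lambda)f(a)} .$$
The last fraction is at most $\lambda(1-\lambda)\kappa u(b-a)^2/\ell^2$. This is exactly the amount by which the quadratic $\kappa u(x-y)^2/\ell^2$ lies below its chord. The difference is therefore concave. ∎

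We now prove the proposition. Write $b=|B|$ and $\eta_i=\delta w_i$. During a call, the conditional probability that buyer $i$ arrives and purchases at price $x$ is within $\eta_i$ of $f_i(x)$.

**Step 1. The good event.** Apply Lemma 2 to both counts in every call of Measure. Apply it also to the survey count of every buyer on every block of consecutive prices. The group passed to Measure is fixed before its samples are drawn, so no union bound over groups is needed.

At most $T$ surveys and $T$ measurement batches begin within the horizon, and $b\le2T$. There are thus at most $5T^4$ counts. For this calculation, an unfinished count may be completed with best responses after period $T$. All the bounds hold with probability at least $1-10T^4e^{-L}\ge1-1/T$. We work on this event from now on.

**Step 2. Measure.** Let $F=\sum_{i\in\mathcal S}f_i(x)$. The first batch gives $F\le2\hat p+3\delta$ and $\hat p\le2F+4\delta$. The length $n_2$ of the second batch is therefore at least $L(F+\delta)/\delta^2$ and at least $4L/\delta$. The error is at most
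$$\delta+\sqrt{2(F+\delta)L/n_2}+L/n_2\le3\delta,$$
and the call uses $O(L(F+\delta)/\delta^2)$ periods.

**Step 3. Certified intervals are correct.** Suppose $I_{i,u}=[a,c]$ is nonempty, and note that $L\le nsu/32$. Since $f_i$ is nonincreasing, the typical blocks ending at $a$ and starting at $c$ give
$$\tfrac12ns\,(f_i(a)-\eta_i)-L\le3nsu,\qquad \tfrac18nsu\le2ns\,(f_i(c)+\eta_i)+2L .$$
Consequently,
$$u/32-\eta_i\ \le\ f_i(x)\ \le\ 6.1u+\eta_i\qquad\text{for all real }x\in I_{i,u}. \tag{4}$$
Since $f_i\le w_i$, this also gives $u\le64w_i$.

**Step 4. Little demand is left over.** Fix $i$ and a level $u\ge8\eta_i$. The set $\Lambda=\{x\in B:u/2<f_i(x)\le u\}$ consists of consecutive prices.

A block of $s$ prices inside $\Lambda$ has a count between $(\frac3{16}-\frac1{32})nsu$ and $(\frac94+\frac1{16})nsu$, so it is typical. Hence every point of $\Lambda$ with at least $s-1$ points of $\Lambda$ on each side lies in $I_{i,u}=[a,c]$. This excludes at most $2(s-1)\le64L/(nu)$ points.

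Suppose a point of $B\cap[a,c]$ lies in no good cell. Its cell $[y,y+\ell)$ of length $\ell=2^{-H}$ then has $y<a$ or $y>c-2\ell$. At most three such cells meet $[a,c]$, and each contains at most one point of $G$.

So the points $x\in\Lambda$ with $i\in\mathcal L_x$ contribute at most $64L/n+3u$ to $\sum_xf_i(x)$. A nonempty $\Lambda$ requires $u<2w_i$, and these values of $u$ sum to at most $4w_i$.

At any price belonging to none of these sets $\Lambda$, we have $f_i\le8\eta_i+T^{-2}$. Summing over buyers and using $bk\le2T^2$,
$$\sum_{x\in B}\sum_{i\in\mathcal L_x}f_i(x)\le\frac{64(2H+1)Lk}n+12+8b\delta+2=\tilde O\big(\sqrt{k\delta}+1\big). \tag{5}$$

**Step 5. The groups are light.** No cell of length $1$ is good, since $I_{i,u}\subseteq[0,1]$. Suppose $[y,y+\ell)$ is a maximal good cell for $i$, witnessed by $I_{i,u}=[a,c]$. Its parent is not good, so $[y-\ell,y+4\ell]\not\subseteq[a,c]$. Hence $a\le y<a+\ell$ or $c-4\ell<y\le c-2\ell$.

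For each pair $(u,\ell)$ this leaves at most three cells. Each buyer therefore belongs to at most $3H(2H+1)$ groups. Writing $w_J=\sum_{i\in\mathcal S_J}w_i\le1$, we obtain
$$\sum_Jw_J\le3H(2H+1),\qquad u_J\le64w_J. \tag{6}$$

**Step 6. Fit is accurate.** Let $F_J=\sum_{i\in\mathcal S_J}f_i$. By (4), a member with $u_{i,J}\ge64\eta_i$ satisfies the hypothesis of Lemma 1. Every other member has $f_i\le400\eta_i$ on $J$.

Define $\Phi$ by deleting the latter members' terms $f_i$ from $F_J-P_J$. On $J$, the function $\Phi$ is concave, nonincreasing and $(3\kappa u_J/\ell)$-Lipschitz. It is within $400\delta$ of $F_J-P_J$. By Step 2, every reading is within $\zeta$ of $\Phi$.

Consider a set $S$ visited by Fit, with endpoints $l<r$. Let $D$ be $\Phi$ minus its chord on $[l,r]$. This function is concave and nonnegative, and it vanishes at $l$ and $r$.

If Fit stops at $S$, then $D(m^\pm)\le5\zeta$. For $l\le x\le m^-$, concavity gives
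$$D(m^-)\ge\frac{r-m^-}{r-x}\,D(x)\ge\frac{D(x)}2 .$$
The case $m^+\le x\le r$ is symmetric. Thus $D\le10\zeta$ on $S$, and $|\hat F_J-F_J|\le12\zeta$ on $S$. The same bound is immediate when $|S|=1$.

For each $x\in B$, every buyer lies either in $\mathcal L_x$ or in exactly one group $\mathcal S_J$ with $x\in J$. At most $H$ nonempty groups are involved. Therefore
$$|\hat Q(x)-Q(x)|\le12H\zeta+3\delta\le5000H\delta .$$

**Step 7. Counting periods.** If Fit splits $S$, then $D>\zeta$ somewhere. In terms of one-sided derivatives,
$$(r-l)\big(\Phi'_+(l)-\Phi'_-(r)\big)>\zeta .$$
At a fixed recursion depth the intervals $[l,r]$ are disjoint. Their lengths sum to at most $\ell$, and their slope drops sum to at most $3\kappa u_J/\ell$. By Cauchy–Schwarz, at most $\sqrt{3\kappa u_J/\zeta}$ sets split at that depth.

A set that splits contains at least three grid points, so its diameter exceeds $2^{-H}$. Each split at least halves the diameter, so splits occur at no more than $H$ depths. By (6), cell $J$ needs $O(1+H\sqrt{w_J/\delta})$ readings.

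At most $bH$ cells are fitted, and $F_J\le w_J\le1$. By Step 2 and (6), the total number of periods spent fitting is
$$\sum_JO\Big(\big(1+H\sqrt{w_J/\delta}\big)\frac{L(w_J+\delta)}{\delta^2}\Big)=\sum_J\tilde O\big(\delta^{-1}+w_J\delta^{-5/2}\big)=\tilde O(\delta^{-5/2}).$$
The survey takes $bn\le2\sqrt k\,\delta^{-3/2}$ periods. By Step 2 and (5), the last step of Algorithm 1 takes $\tilde O(\sqrt k\,\delta^{-3/2}+\delta^{-2})$ periods. These bounds also cover the executed part of a call interrupted by the horizon. ∎

### D.2. Proof of Theorem 4

Work on the good event of Appendix D.1. Its complement contributes at most $1$ to the regret.

**Refinement.** We show by induction over rounds that $|B|\le1/\delta$, so that Proposition 1 applies and every estimate has error at most $\epsilon_0$.

A gap that receives a new point has true demand drop greater than $\epsilon_0$. Since $Q$ is nonincreasing and lies in $[0,1]$, a round adds at most $1/\epsilon_0$ points. Each such round at least halves the number of points of $A$ inside every open gap. That number starts below $2^H$, so at most $H$ rounds add points. Hence
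$$|B|\le2+H/\epsilon_0\le1/\delta,$$
and a phase makes at most $H+1$ calls.

At the end of refinement, every gap with points of $A$ inside it has been closed, so its true drop is at most $5\epsilon_0$. Thus $|\hat Q-Q|\le6\epsilon_0=\epsilon$ on all of $A$.

**Elimination.** The best grid price is never removed, and every survivor of a phase has revenue within $4\epsilon$ of it. So every price posted in a phase with parameter $\epsilon$ is within $8\epsilon$ of the best grid revenue. This is trivially true in the first phase.

**Summing the losses.** Replacing $\mathbb E[d_tz_t]$ by $\mathbb E[\pi(d_t)]$ changes the regret by at most $\sum_te_t$. In a waiting period, $e_t>\delta$, so the loss is at most $8\epsilon=O(He_t)$.

Put $\epsilon_*=T^{-2/5}+k^{1/3}T^{-2/3}$. Periods in phases with $\epsilon<\epsilon_*$ lose at most $8\epsilon_*T$ in total. By Proposition 1, the refinement step of any other phase loses
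$$8\epsilon\cdot\tilde O\big(\epsilon^{-5/2}+\sqrt k\,\epsilon^{-3/2}\big).$$
These terms sum geometrically to $\tilde O(\epsilon_*^{-3/2}+\sqrt k\,\epsilon_*^{-1/2})$. Both this quantity and $\epsilon_*T$ are $\tilde O(T^{3/5}+(kT)^{1/3})$.

Adding the grid error proves the bound. Regularity is the only property of the demands that was used. ∎

## E. Supplementary Lemmas

**Lemma 2 (Chernoff bounds for adapted indicators).** Let $Z$ be a sum of adapted $\{0,1\}$-valued variables whose conditional means always sum to a number in $[\mu^-,\mu^+]$, where $\mu^-\ge0$. With probability at least $1-2e^{-L}$,
$$\mu^--\sqrt{2\mu^-L}\le Z\le\mu^++\sqrt{2\mu^+L}+L .$$
In particular, $\mu^-/2-L\le Z\le2\mu^++2L$.

*Proof.* Let $Z_t$ and $\mu_t$ be the partial sums of the variables and of their conditional means. For every real $\lambda$, the process $\exp(\lambda Z_t-(e^\lambda-1)\mu_t)$ is a supermartingale. So $Z$ obeys the usual Chernoff bounds for the upper tail of a Poisson variable with mean $\mu^+$ and the lower tail of one with mean $\mu^-$. ∎

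**Lemma 3 (A hidden profitable region).** Consider a reference feedback law and $n\ge4$ markets with best-responding buyers. Let $\mathcal P_1,\dots,\mathcal P_n$ be disjoint price sets. Suppose that in market $j$:

- at every price outside $\mathcal P_j$, feedback follows the reference law and revenue is at least $\Delta$ below optimal;
- at every price in $\mathcal P_j$, the divergence $\mathrm{KL}(\text{reference}\,\|\,\text{market }j)$ of one observation is at most $K$.

If $KT/n\le1/8$, then every policy has regret at least $\Delta T/2$ in some market.

*Proof.* Let $N_j$ count the periods with $d_t\in\mathcal P_j$. Under the reference law, some $j$ has $\mathbb E_0[N_j]\le T/n$. By the chain rule, the divergence between the two laws of the history is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Thus $\mathbb E_j[N_j]\le T/n+T/4\le T/2$, and the regret is at least $\Delta(T-\mathbb E_j[N_j])\ge\Delta T/2$. ∎
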